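# A Short Proof of the Copositive Representation for Full-Block, Circle Criterion Multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of a theorem of Biertümpfel, Hu, Dullerud and Seiler: the full-block, circle criterion multipliers for $m$ scalar nonlinearities in a finite sector $[\alpha,\beta]$ are described exactly by $4^m$ copositivity conditions. We state the theorem after interchanging two coefficients in its printed formula, without which it can fail for $\alpha\ne0$. Once the sector is centered, necessity is the reverse triangle inequality and sufficiency is one substitution. The same argument shows that $2^{m-1}$ of the conditions suffice. For $\alpha<\beta$, we also show that no smaller subfamily suffices, and that the standard "semidefinite plus nonnegative" relaxation of the conditions is exact if and only if $m\le2$.

## I. Introduction

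This paper concerns quadratic constraints (QCs) for static, sector-bounded nonlinearities. Such constraints are combined with dissipation inequalities to certify stability and performance of feedback systems [3], [4]. The matrices defining valid QCs are the full-block, circle criterion multipliers [4], [5]. Their definition involves one matrix inequality for each point of a hypercube.

Biertümpfel, Hu, Dullerud and Seiler [1] replaced these inequalities by finitely many copositivity conditions. Their proof, the only earlier one known to us, has two main parts. The first identifies the input/output pairs of the sector with the increments of a piecewise linear function [1, Lemma 5]. It computes slopes as quotients, splits into cases by sign in both inclusions, and treats $\alpha=\beta$ separately. The second characterizes the QCs for these increments [1, Theorem 2], extending a result of Vahedi Noori et al. for the rectified linear unit [2]. Together they give the representation [1, Corollary 1].

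Our contribution, in Section IV, is one short cycle of implications that proves all three statements (Theorem 1). It needs no slopes, no case distinctions and no outside results. The cycle closes using only $2^{m-1}$ of the conditions, so the conclusion is also stronger. Two complements for $\alpha<\beta$ follow, and neither is used in the main proof. Proposition 1 shows that no smaller subfamily of the conditions is enough. Section V gives an explicit multiplier, for each $m\ge3$, that the standard semidefinite relaxation misses.

Several ingredients are known. Centering the sector is the classical loop transformation [6]. Splitting a vector into signs and magnitudes to obtain copositivity conditions is taken from [2] and [1]. Kharitenko [7] similarly covers the input/output pairs of repeated monotone nonlinearities by linear images of the nonnegative orthant.

**Notation:** $\mathbb S^n$ is the set of real symmetric $n\times n$ matrices. For $K\subset\mathbb R$, $\operatorname{diag}(K^m)$ is the set of $m\times m$ diagonal matrices with diagonal entries in $K$, and $\mathcal D:=\operatorname{diag}(\{-1,1\}^m)$. Absolute values and inequalities of vectors are entrywise. The all-ones vector is $\mathbf 1$, and $\|\cdot\|$ is the Euclidean norm. A matrix $G\in\mathbb S^n$ is *copositive* if $z^\top Gz\ge0$ for all $z\ge0$.

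## II. Problem Formulation

Fix $m\ge1$ and real numbers $\alpha\le\beta$. Set $c:=\frac12(\alpha+\beta)$ and $r:=\frac12(\beta-\alpha)$.

**Definition 1 (Sector Bound).** The class $\sec[\alpha,\beta]^m$ consists of the maps $\Phi(v)=[\phi_1(v_1),\ldots,\phi_m(v_m)]^\top$ such that $(\phi_i(t)-\alpha t)(\beta t-\phi_i(t))\ge0$ for all $i$ and all $t\in\mathbb R$.

**Definition 2 (Quadratic Constraints).** Let $M\in\mathbb S^{2m}$. A map $\Phi:\mathbb R^m\to\mathbb R^m$ satisfies the *QC* defined by $M$ if

$$
\begin{bmatrix}v\\w\end{bmatrix}^\top M\begin{bmatrix}v\\w\end{bmatrix}\ge0
$$

for all pairs $(v,w)=(v,\Phi(v))$. It satisfies the *incremental QC* if this holds for all pairs $(v,w)=(\bar v-\hat v,\ \Phi(\bar v)-\Phi(\hat v))$.

The set of full-block multipliers is

$$
\mathcal M_{\rm fb}:=\left\{M\in\mathbb S^{2m}:\ \begin{bmatrix}I\\\Gamma\end{bmatrix}^\top M\begin{bmatrix}I\\\Gamma\end{bmatrix}\succeq0\quad\forall\,\Gamma\in\operatorname{diag}([\alpha,\beta]^m)\right\}.
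$$

The piecewise linear function of [1] acts entrywise, with slope $\alpha$ on the negative axis and slope $\beta$ on the positive axis. It can be written as

$$
F_{\alpha\beta}(v)=cv+r|v|. \tag{1}
$$

For $\bar\Gamma,\hat\Gamma\in\mathcal D$, define

$$
g_M(\bar\Gamma,\hat\Gamma):=T^\top MT,\qquad
T:=\begin{bmatrix}\bar\Gamma&-\hat\Gamma\\ c\bar\Gamma+rI&-c\hat\Gamma-rI\end{bmatrix}. \tag{2}
$$

Let $\mathcal M_{\rm inc}$ be the set of $M\in\mathbb S^{2m}$ for which all $4^m$ matrices $g_M(\bar\Gamma,\hat\Gamma)$ are copositive. The goal is to prove that $\mathcal M_{\rm inc}=\mathcal M_{\rm fb}$, and that this set gives exactly the incremental QCs of $F_{\alpha\beta}$.

## III. Background

This section restates the definition of $\mathcal M_{\rm fb}$ in centered coordinates. It then explains how (2) differs from the formula printed in [1].

### A. QCs for the Centered Sector

For $M\in\mathbb S^{2m}$ and $v,u\in\mathbb R^m$, write

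$$
q(v,u):=\begin{bmatrix}v\\cv+ru\end{bmatrix}^\top M\begin{bmatrix}v\\cv+ru\end{bmatrix}.
$$

The next lemma is standard; compare [1, Lemma 2].

**Lemma 1.** *The following are equivalent: $M\in\mathcal M_{\rm fb}$; every $\Phi\in\sec[\alpha,\beta]^m$ satisfies the QC defined by $M$; and*

$$
q(v,u)\ge0\quad\text{whenever }|u|\le|v|. \tag{3}
$$

*Proof.* Fix $v$, and consider the box whose $i$-th side is the segment between $\alpha v_i$ and $\beta v_i$. This box is the set of vectors $\Gamma v$ with $\Gamma\in\operatorname{diag}([\alpha,\beta]^m)$, and also the set of vectors $cv+ru$ with $|u|\le|v|$. It is also the set of values $\Phi(v)$: the sector bound places $\Phi(v)$ in the box, and each map $v\mapsto\Gamma v$ is in the sector. Hence all three statements test $M$ on the same vectors. ∎

### B. Comment on the Printed Formula

The November 2025 version of [1] prints the second block row of $T$ with $c$ and $r$ interchanged. The two formulas agree when $\alpha=0$, as in the numerical example of [1]. In general, (1) calls for the order used in (2).

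The correction is necessary. For $m=1$ and $[\alpha,\beta]=[-1,1]$, the printed $T$ has two equal rows. The matrix $M$ of the form $-(v-w)^2$ then gives $T^\top MT=0$ for all signs. Yet $M\notin\mathcal M_{\rm fb}$, as $\Gamma=0$ shows.

## IV. Main Result

This section proves the representation and then determines how many of its conditions are needed.

### A. Characterization of Full-Block Multipliers

In the next theorem, (b) ⇔ (c) is [1, Theorem 2] and (a) ⇔ (c) is [1, Corollary 1], with $g_M$ as in (2).

**Theorem 1.** *For all $m\ge1$, $\alpha\le\beta$ and $M\in\mathbb S^{2m}$, the following are equivalent:*

- *(a) $M\in\mathcal M_{\rm fb}$.*
- *(b) $F_{\alpha\beta}$ satisfies the incremental QC defined by $M$.*
- *(c) $M\in\mathcal M_{\rm inc}$.*
- *(d) $g_M(S,-S)$ is copositive for the $2^{m-1}$ matrices $S\in\mathcal D$ with $S_{11}=1$.*

*Proof.* By Lemma 1, (a) is the same as (3). Multiplying out (2) gives

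$$
\begin{bmatrix}x\\y\end{bmatrix}^\top g_M(\bar\Gamma,\hat\Gamma)\begin{bmatrix}x\\y\end{bmatrix}=q(\bar\Gamma x-\hat\Gamma y,\ x-y). \tag{4}
$$

(a) ⇒ (b): By (1), statement (b) says that $q(\bar v-\hat v,\ |\bar v|-|\hat v|)\ge0$ for all $\bar v,\hat v$. This follows from (3), since $\big||\bar v|-|\hat v|\big|\le|\bar v-\hat v|$.

(b) ⇒ (c): For $x,y\ge0$, taking $\bar v=\bar\Gamma x$ and $\hat v=\hat\Gamma y$ shows that (4) is nonnegative.

(c) ⇒ (d): These conditions are among those defining $\mathcal M_{\rm inc}$.

(d) ⇒ (a): Let $|u|\le|v|$. Since $q(-v,-u)=q(v,u)$, we may assume $v_1\ge0$. Write $v=S|v|$ with $S\in\mathcal D$ and $S_{11}=1$, and set

$$
x:=\tfrac12(|v|+u)\ge0,\qquad y:=\tfrac12(|v|-u)\ge0. \tag{5}
$$

Then $Sx+Sy=v$ and $x-y=u$. By (4), copositivity of $g_M(S,-S)$ gives $q(v,u)\ge0$. ∎

The set equality of [1, Lemma 5] can be read off from this proof. The reverse triangle inequality shows that every increment of $F_{\alpha\beta}$ has the form $(v,cv+ru)$ with $|u|\le|v|$. Conversely, (5) realizes each such pair with $\bar v=Sx$ and $\hat v=-Sy$. For $\alpha<\beta$, these points agree with those chosen in [1] in the coordinates where $v_i>0$.

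### B. Number of Copositivity Conditions

If $\alpha<\beta$, the map $(v,u)\mapsto(v,cv+ru)$ is invertible. Every quadratic form in $(v,u)$ is then the form $q$ of a unique $M\in\mathbb S^{2m}$. We use this to construct multipliers here and in Section V.

**Proposition 1.** *Let $\alpha<\beta$ and $S\in\mathcal D$. There exists $M\notin\mathcal M_{\rm fb}$ such that $g_M(\bar\Gamma,\hat\Gamma)$ is copositive for every pair other than $(S,-S)$ and $(-S,S)$. Hence any subfamily of the $4^m$ conditions that describes $\mathcal M_{\rm fb}$ has at least $2^{m-1}$ members.*

*Proof.* Choose $M$ so that

$$
q(v,u)=(2m-1)\|z\|^2-(\mathbf 1^\top z)^2,\qquad z:=\begin{bmatrix}Sv+u\\Sv-u\end{bmatrix}.
$$

Then $q(S\mathbf 1,0)=-2m$, so $M\notin\mathcal M_{\rm fb}$.

Suppose $q(v,u)<0$ with $v=\bar\Gamma x-\hat\Gamma y$, $u=x-y$ and $x,y\ge0$. Pick $\sigma\in\{-1,1\}$ with $\sigma\mathbf 1^\top z>0$. Every entry of $\sigma z$ is positive. Otherwise, dropping a nonpositive entry from the sum and applying Cauchy–Schwarz to the other $2m-1$ entries would give $q(v,u)\ge0$.

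Thus $\sigma S_{ii}v_i>|u_i|$ for every $i$. If $\bar\Gamma_{ii}=\hat\Gamma_{ii}$, then $|v_i|=|u_i|$, which is impossible. Therefore $\hat\Gamma=-\bar\Gamma$ and $v=\bar\Gamma(x+y)$. The signs of $v$ now force $\bar\Gamma=\sigma S$. ∎

## V. Example

This section examines the usual implementation of the copositivity conditions. Let $\mathcal M_{\rm sdp}$ be the set of $M$ for which every $g_M(\bar\Gamma,\hat\Gamma)$ equals $P+N$, with $P\succeq0$ and $N$ symmetric and entrywise nonnegative. Such sums are copositive, so $\mathcal M_{\rm sdp}\subseteq\mathcal M_{\rm fb}$.

Diananda [8] proved that every copositive matrix of order at most four is such a sum. On this basis, [1] asserts that the implementation is exact for $m\le4$. However, $g_M$ has order $2m$, and the correct range is $m\le2$. The example below adapts the triangle inequality $1+u_1u_2+u_1u_3+u_2u_3\ge0$ on $[-1,1]^3$. Inequalities of this type exhibit the analogous gap in box-constrained quadratic programming [9], [10].

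**Proposition 2.** *Let $\alpha<\beta$. Then $\mathcal M_{\rm sdp}=\mathcal M_{\rm fb}$ if and only if $m\le2$.*

*Proof.* For $m\le2$, combine Theorem 1 with Diananda's theorem. For $m=3$, choose $M$ so that

$$
q(v,u)=2\|v\|^2-\tfrac4{11}(\mathbf 1^\top v)^2+2(u_1u_2+u_1u_3+u_2u_3).
$$

First, we verify (3). The form is affine in each $u_i$, so it suffices to take $u_i=d_iv_i$ with $d\in\{-1,1\}^3$. At such a point,

$$
q(v,u)=\|v\|^2+(d^\top v)^2-\tfrac4{11}(\mathbf 1^\top v)^2.
$$

Replacing $d$ by $-d$ if needed, assume $\mathbf 1^\top d\ge1$. Then

$$
\|\mathbf 1-\tfrac14d\|^2+\tfrac1{16}=\tfrac{13}4-\tfrac12\mathbf 1^\top d\le\tfrac{11}4.
$$

Applying Cauchy–Schwarz to $\mathbf 1^\top v=(\mathbf 1-\frac14d)^\top v+\frac14d^\top v$ gives

$$
(\mathbf 1^\top v)^2\le\tfrac{11}4\left(\|v\|^2+(d^\top v)^2\right).
$$

Hence $M\in\mathcal M_{\rm fb}$.

Next, let $J:=\mathbf 1\mathbf 1^\top\in\mathbb S^3$. We compute $G:=g_M(I,-I)$ from (4) and define a test matrix $X$:

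$$
G=\begin{bmatrix}I+\frac7{11}J&3I-\frac{15}{11}J\\[2pt]3I-\frac{15}{11}J&I+\frac7{11}J\end{bmatrix},\qquad
X:=\begin{bmatrix}J+3I&3J-3I\\3J-3I&J+3I\end{bmatrix}.
$$

The matrix $X$ is entrywise nonnegative. It is also positive semidefinite, being orthogonally similar to the block diagonal matrix with blocks $4J$ and $6I-2J$. A decomposition $G=P+N$ would therefore give $\operatorname{tr}(GX)\ge0$. But

$$
\operatorname{tr}(GX)=2\left(12+\tfrac7{11}\cdot18-\tfrac{15}{11}\cdot18\right)=-\tfrac{24}{11}.
$$

Thus $M\notin\mathcal M_{\rm sdp}$.

For $m>3$, use the same form in the first three coordinates of $v$ and $u$. Condition (3) still holds. Moreover, $G$ is a principal submatrix of $g_M(I,-I)$, so it would inherit any decomposition $P+N$. ∎

Bounds computed with $\mathcal M_{\rm sdp}$ remain valid for every $m$. Proposition 2 concerns this relaxation only and does not exclude other exact implementations.

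## VI. Conclusion

This paper derived the copositive representation of full-block multipliers, with the coefficients ordered as in (2), from the reverse triangle inequality and the substitution (5). The argument covers every dimension and every finite sector, and it reduces the number of conditions from $4^m$ to $2^{m-1}$. For $\alpha<\beta$, none of the remaining conditions can be dropped, and the standard semidefinite relaxation is exact precisely when $m\le2$.
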